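# Multirate NAG-GS: Deterministic Minimization of Nonsmooth Convex Sums with Polylogarithmically Many Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental subgradient methods minimize an average of $n$ convex $G$-Lipschitz functions by visiting them one at a time. In a fixed order, their classical error after $K$ passes is $O(GD/\sqrt K)$, where $D$ bounds the initial distance to a minimizer. This is no better than $K$ full subgradient steps. We show that a small number of momentum vectors gives a polynomial improvement.

We construct a multirate version of NAG-GS that reads the components in a fixed cyclic order, uses one exact subgradient per visit, and stores $O(\log(nK)\log\log(nK))$ vectors. Its error is
$$
O\!\left(\frac{GD}{\sqrt{KQ}}\right),\qquad \frac1{\ln Q}=\frac1{\ln n}+\frac1{\ln K}.
$$
The gain $Q$ is at least $\sqrt{\min\{n,K\}}$. It is $\min\{n,K\}^{1-o(1)}$ when either of $n,K$ is superpolynomial in the other. In high dimension, no deterministic method gains more than $O(\min\{n,K\})$, whatever its memory.

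We also give a nested Gauss–Seidel method that may revisit blocks of components. Let $m=\min\{n,GD/\varepsilon\}$. For every fixed $\eta>0$, it reaches accuracy $\varepsilon$ with $\operatorname{polylog}(m)$ vectors and $O\big(m^\eta(nGD/\varepsilon+G^2D^2/\varepsilon^2)\big)$ subgradient calls. This matches the deterministic lower bound up to the factor $m^\eta$.

## 1 Introduction

Stochastic subgradient methods are attractive for large finite sums because they store few vectors and their complexity does not depend on the number of terms. NAG-GS, studied by Leplat, Merkulov, Katrutsa, Bershatsky, Tsymboi and Oseledets [1], is an example. With one auxiliary vector, it reaches an expected error $O(G^2/(\mu k))$ after $k$ oracle calls on nonsmooth $\mu$-strongly convex problems.

This guarantee requires a conditionally unbiased oracle, so it does not apply when the data are read in a fixed order. The standard bounds for a fixed order need $n$ times as many calls.

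In this paper, we consider
$$
\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad n\ge2. \tag{1}
$$
Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz for the Euclidean norm. A minimizer $x^*$ exists, with $\|x_0-x^*\|\le D$, and we write $F^*=F(x^*)$. One oracle call returns an arbitrary exact subgradient of one component. Memory is the number of stored vectors of $\mathbb R^d$, in exact arithmetic.

We ask two questions. First, can a momentum method with a small state recover part of the factor $n$ in a fixed cyclic order? Second, how close can a deterministic method with a small state come to the oracle lower bound? The answers are a polynomial gain in the first case and a loss of an arbitrarily small power in the second.

### 1.1 Related work

**ODE discretization and NAG-GS.** Luo and Chen [2] introduced the flow used below and its Gauss–Seidel discretization, with and without an extra gradient step. The stochastic version and its exact quadratic stability region are analyzed in [1]. We use the same averaging step and dynamic damping, on several time scales at once. Several momentum buffers also appear in aggregated momentum [3].

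**Incremental subgradient methods.** Nedić and Bertsekas [4] obtain $O(GD/\sqrt K)$ for the cyclic order. Liu and Zhou [5, Table 1] list $O(GD/\sqrt K)$ and $\widetilde O(G^2/(\mu K))$ as the best known rates for arbitrary orders. Random reshuffling gives $O(GD/(n^{1/4}\sqrt K))$, up to logarithms for the last iterate [5, 6]. We are not aware of a published dimension-free bound below $O(nG^2D^2/\varepsilon^2)$ calls for a deterministic subgradient method.

**Oracle complexity and memory.** Woodworth and Srebro [7] prove that deterministic methods need $\Omega(nGD/\varepsilon)$ calls. They attain this bound by accelerating the average of the Moreau envelopes, which requires exact proximal operators of the components. With subgradients, $\Omega(G^2D^2/\varepsilon^2)$ calls are also necessary [8]. Our methods can be viewed as replacing those proximal operators by sweeps of subgradient steps. The outer loop of Section 4 uses the inexact-oracle argument of [9]. The memory lower bounds of [10] concern a different regime, in which the accuracy is polynomially small in the dimension.

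**Multipliers and fractional filters.** Our way of combining convexity inequalities goes back to Zames and Falb [11] and Willems and Brockett [12]; see [13] for its use in optimization. Filters with geometrically interlaced poles and zeros are those of Oustaloup et al. [14]. We also use von Neumann's inequality [15], the addition of matrix phases under Kronecker products (see [16]), and the dyadic decomposition of a triangular matrix familiar from the analysis of SOR [17]. These tools are classical. Our contribution is the construction of methods to which they apply.

### 1.2 Contributions

For $n,K\ge2$, define
$$
Q=Q(n,K)=\exp\!\left(\frac{\ln n\,\ln K}{\ln(nK)}\right). \tag{2}
$$

1. For problem (1) and any fixed cyclic order, multirate NAG-GS has error at most $65\,GD/\sqrt{KQ}$ after $K$ passes. It stores $O(\log(nK)\log\log(nK))$ vectors (Theorem 3.4).
2. If $F$ is $\mu$-strongly convex on a closed convex feasible set, a restarted version using projections has error $O(G^2/(\mu KQ))$ (Corollary 3.5).
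3. If blocks of components may be revisited, polylogarithmically many vectors suffice to match the deterministic lower bound up to $\min\{n,GD/\varepsilon\}^{\eta}$, for any fixed $\eta>0$ (Theorem 4.3 and Corollary 4.4).

Section 2 defines the cyclic method and Section 3 proves its rate. Section 4 treats nested sweeps. The remaining proofs are in the appendices.

## 2 Derivation and formulation of multirate NAG-GS

### 2.1 Continuous-time model

Consider the system
$$
\begin{aligned}
\dot x&=v-x,&\gamma\dot v&=-\nabla F(w),&\dot\gamma&=-\gamma,\\
\dot y_j&=(1+\beta_j)(v-y_j),&w&=\omega_\infty v+\sum_j\omega_jy_j,
\end{aligned}
$$
where the weights $\omega$ are nonnegative and sum to one. Each $y_j$ follows $v$ at its own rate. Formally, $w=H(1+d/dt)\,v$, with
$$
H(s)=\omega_\infty+\sum_j\omega_j\frac{1+\beta_j}{s+\beta_j}. \tag{3}
$$
The choice $H(s)=1/s$ gives $w=x$, which is the flow of [1, 2] with $\mu=0$. The choice $H=1$ gives a rescaled gradient flow. We use an intermediate filter, $H(s)\approx s^{-\sigma}$.

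### 2.2 Why several time scales?

The following heuristic explains the parameters. It is not used in the proofs.

Over $K$ passes, the filter $s^{-\sigma}$ increases the total step by a factor $K^\sigma$. It amplifies the error of an explicit subgradient step by the same factor.

To reduce this error, we use a second filter $s^{-\hat\sigma}$ inside each pass. It moves the query point against the subgradients already seen. Its response to a whole pass is $n^{\hat\sigma}$ times its response to one subgradient. The two effects balance when $K^\sigma=n^{\hat\sigma}$.

The filters have phases at most $\sigma\pi/2$ and $\hat\sigma\pi/2$. Their interaction has a favorable sign when $\sigma+\hat\sigma\le1$. These two conditions give the gain (2).

### 2.3 Semi-implicit update

Fix $K\ge2$ and set
$$
\ell=\ln(nK),\qquad p=\left\lceil\frac{\ell\ln(1+4\ell)}{\pi^2}\right\rceil .
$$
For $R>1$ and $\sigma\in(0,1)$, define
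$$
H_{R,\sigma}(s)=\prod_{j=0}^{p-1}\frac{(s+\zeta_j)(1+\beta_j)}{(s+\beta_j)(1+\zeta_j)},
\qquad \beta_j=R^{j/p},\quad\zeta_j=R^{(j+\sigma)/p}. \tag{4}
$$
The outer and inner filters are
$$
H=H_{K,\;\ln n/(1+\ell)},\qquad \hat H=H_{n,\;\ln K/(1+\ell)}.
$$
Both have the form (3), by Lemma 3.1. Hats denote the coefficients of $\hat H$.

> **Algorithm 1: Multirate NAG-GS**
>
> **Require:** $x_0$, $K\ge2$ and $\lambda>0$. Set $v_0=x_0$, $s_1=1$, and $y_j=x_0$ for $0\le j<p$.
>
> **For** $k=1,\dots,K$:
>
> 1. Set $u_j\leftarrow0$ for all $j$, and
> $$z_k=H(s_k)v_{k-1}+\sum_j\omega_j\frac{s_k-1}{s_k+\beta_j}\,y_j .$$
> 2. For $i=1,\dots,n$, compute
> $$\xi_{k,i}=z_k-10\lambda\sum_j\hat\omega_j\frac{n-1}{n+\hat\beta_j}\,u_j,$$
> query $g_{k,i}\in\partial f_i(\xi_{k,i})$, and update
> $$u_j\leftarrow\frac{(n-1)u_j+(1+\hat\beta_j)g_{k,i}}{n+\hat\beta_j}\quad\text{for all }j.$$
> 3. With $\bar g_k=\frac1n\sum_ig_{k,i}$, set $v_k=v_{k-1}-\lambda\bar g_k/H(s_k)$.
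> 4. Update
> $$y_j\leftarrow\frac{(s_k-1)y_j+(1+\beta_j)v_k}{s_k+\beta_j},\qquad x_k=\frac{(s_k-1)x_{k-1}+v_k}{s_k}.$$
> 5. Let $s_{k+1}>s_k$ solve $(s_{k+1}-1)/H(s_{k+1})=s_k/H(s_k)$.
>
> **Return** $x_K$.

The equation in step 5 has a unique solution, since $(s-1)/H(s)$ increases from $0$ to $\infty$ on $[1,\infty)$. The method stores $2p+O(1)$ vectors and performs $O(p)$ vector operations per call. For example, $p=10$ when $nK=10^9$. No coefficient depends on the oracle answers.

### 2.4 Relation to existing methods

Put
$$
a_k=1/H(s_k),\qquad A_k=s_ka_k,\qquad A_0=0 .
$$
Step 5 gives $A_k=A_{k-1}+a_k$, and step 4 gives
$$
A_Kx_K=\sum_{k=1}^Ka_kv_k. \tag{5}
$$
Let $\gamma_k=1/(\lambda A_k)$ and, for $k\ge2$, let $\alpha_k=1/(s_k-1)$. Then
$$
\gamma_k=\frac{\gamma_{k-1}}{1+\alpha_k},\qquad v_k=v_{k-1}-\frac{\alpha_k}{\gamma_{k-1}}\bar g_k .
$$
These are the damping and momentum updates of NAG-GS with $\mu=0$. If $H(s)=1/s$, then $z_k$ is the NAG-GS query point $(x_{k-1}+\alpha_kv_{k-1})/(1+\alpha_k)$. Recomputing the position with $v_k$ adds an extra gradient step, as in [2], and step 5 becomes Nesterov's recursion [18].

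### 2.5 Scope of the analysis

Table 1 lists the regimes considered. All upper bounds are deterministic and independent of $d$.

**Table 1.** Results for problem (1), with $m=\min\{n,GD/\varepsilon\}$.

| Objective | Access | Stored vectors | Result |
|---|---|---|---|
| Convex | fixed cyclic order | $2p+O(1)$ | error $O(GD/\sqrt{KQ})$ |
| Strongly convex on a convex set | fixed cyclic order | $2p+O(1)$ | error $O(G^2/(\mu KQ))$ |
| Convex | fixed nested sweeps | $(\log m)^{O(1/\eta)}$ | calls within $O_\eta(m^\eta)$ of optimal |
| Convex, large $d$ | any deterministic rule | unlimited | error $\Omega\big(GD/\sqrt{K\min\{n,K\}}\big)$ after $nK$ calls [7, 8] |

## 3 Sector stability and convergence in cyclic order

### 3.1 Gain and phase of the filters

For both filters, $R^\sigma$ has the same value
$$
q=\exp\!\left(\frac{\ln n\ln K}{1+\ell}\right).
$$
Since $\ln n\ln K\le\ell^2/4$, we have $q\ge e^{-1/4}Q$.

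**Lemma 3.1 (Filter estimates).** *Let $\mathsf H=H_{R,\sigma}$ be either $H$ or $\hat H$.*

1. *$\mathsf H$ has the form (3), with positive weights that sum to one. Moreover, $1/\mathsf H(s)=1/\mathsf H(0)+\sum_j\nu_js/(s+\zeta_j)$ with $\nu_j>0$.*
2. *$\mathsf H(s)\ge1/q$ for $s\ge0$, and $\mathsf H(s)\le6/q$ for $s\ge R/2$.*
3. *If $\operatorname{Re}s\ge0$ and $s\ne0$, then*
$$
|\mathsf H(s)|\ge\frac1{|1+s|},\qquad|\arg\mathsf H(s)|\le\sigma\Big(1+\frac1\ell\Big)|\arg s| .
$$

The proof is in Appendix A. By part 3, the phases of $H$ and $\hat H$ on the right half-plane are at most
$$
\varphi=\frac\pi2\,\frac{\ln n}{\ell},\qquad\hat\varphi=\frac\pi2\,\frac{\ln K}{\ell},
$$
respectively. Note that $\varphi+\hat\varphi=\pi/2$.

### 3.2 Two sectorial matrices

A real square matrix $M$ is *$\varphi$-sectorial* if
$$
|\operatorname{Im}u^*Mu|\le\tan\varphi\;\operatorname{Re}u^*Mu
$$
for every complex vector $u$. Equivalently, both matrices $e^{\pm\mathrm i(\pi/2-\varphi)}M$ have positive semidefinite Hermitian part.

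Define lower bidiagonal matrices $T\in\mathbb R^{K\times K}$ and $\hat T\in\mathbb R^{n\times n}$ by
$$
(Ty)_k=s_ky_k-(s_k-1)y_{k-1},\qquad(\hat Tu)_i=nu_i-(n-1)u_{i-1},
$$
with zero entries at index $0$. Set
$$
W=\operatorname{diag}(a_k),\qquad M=W\,H(T)^{-1},\qquad P=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad N=\hat H(\hat T)-\tfrac1{10}P .
$$
The matrix $M$ will weight the convexity inequalities between passes. The matrix $N$ describes the feedback within one pass.

**Lemma 3.2 (Multiplier and sweep).**

1. *$M$ is lower triangular, with $M_{kk}=a_k^2$ and $M_{kl}\le0$ for $l<k$. Its $k$-th row sums to $a_k$, and its column sums $c_1,\dots,c_K$ are nonnegative.*
2. *$M$ is $\varphi$-sectorial and $N$ is $\hat\varphi$-sectorial.*

This lemma is also proved in Appendix A. Its main consequence is the following sign property.

**Lemma 3.3 (Complementary sectors).** *The symmetric part of $M\otimes N$ is positive semidefinite.*

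*Proof.* Write $M=S_1+\mathrm iE_1$ and $N=S_2+\mathrm iE_2$, with all four matrices Hermitian. Put $t_1=\tan\varphi$ and $t_2=\tan\hat\varphi$. Then $t_1t_2=1$ and $t_jS_j\pm E_j\succeq0$. The Hermitian part of $M\otimes N$ is $S_1\otimes S_2-E_1\otimes E_2$, which equals
$$
\tfrac12(t_1S_1+E_1)\otimes(t_2S_2-E_2)+\tfrac12(t_1S_1-E_1)\otimes(t_2S_2+E_2)\succeq0.\qquad\square
$$

### 3.3 Convergence rate

**Theorem 3.4 (Cyclic rate with a small state).** *Consider problem (1), with the components in any fixed order. For every $K\ge2$ and $\lambda>0$, Algorithm 1 satisfies*
$$
F(x_K)-F^*\le\frac{8D^2}{\lambda KQ}+131\,\lambda G^2 .
$$
*In particular, $\lambda=D/(4G\sqrt{KQ})$ gives*
$$
F(x_K)-F^*\le\frac{65\,GD}{\sqrt{KQ}} .
$$

*Proof.* Equip $(\mathbb R^d)^n$ with the inner product $\langle g,\xi\rangle=\frac1n\sum_i\langle g_i,\xi_i\rangle$, and identify a vector of $\mathbb R^d$ with the constant $n$-tuple. Write $g_k=(g_{k,i})_i$, $\xi_k=(\xi_{k,i})_i$ and $\Phi_k=\frac1n\sum_if_i(\xi_{k,i})$.

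*Step 1: matrix form.* The successive values of $y_j$ form the sequence $(1+\beta_j)(T+\beta_j)^{-1}v$, where $v=(v_1,\dots,v_K)$. Define $w=H(T)v$. By (3) and steps 1 and 3 of the algorithm,
$$
w_k=z_k+H(s_k)(v_k-v_{k-1})=z_k-\lambda\bar g_k,\qquad Mw=Wv .
$$
In the same way, step 2 gives $\xi_k=z_k-10\lambda\big(\hat H(\hat T)-\hat H(n)I\big)g_k$. Therefore
$$
\xi_k=w_k-10\lambda Ng_k+10\lambda\hat H(n)g_k. \tag{6}
$$
Each $u_j$ is a convex combination of zero and subgradients, so $\|\xi_{k,i}-z_k\|\le10\lambda G$. Hence $\|\xi_{k,i}-w_k\|\le11\lambda G$ and
$$
F(w_k)\le\Phi_k+11\lambda G^2. \tag{7}
$$

*Step 2: convexity.* By Lemma 3.2(1) and the subgradient inequality for each component,
$$
\begin{aligned}
\sum_lM_{kl}\langle g_k,\xi_l-x^*\rangle
&=a_k\langle g_k,\xi_k-x^*\rangle+\sum_{l<k}|M_{kl}|\langle g_k,\xi_k-\xi_l\rangle\\
&\ge a_k(\Phi_k-F^*)+\sum_{l<k}|M_{kl}|(\Phi_k-\Phi_l)\\
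&=\sum_lM_{kl}(\Phi_l-F^*).
\end{aligned}
$$
Summing over $k$ and substituting (6), we obtain
$$
\begin{aligned}
\sum_lc_l(\Phi_l-F^*)\le{}&\sum_ka_k\langle\bar g_k,v_k-x^*\rangle-10\lambda\sum_{k,l}M_{kl}\langle g_k,Ng_l\rangle\\
&+10\lambda\hat H(n)\sum_{k,l}M_{kl}\langle g_k,g_l\rangle .
\end{aligned}\tag{8}
$$

*Step 3: the three terms.* Since $\lambda a_k\bar g_k=v_{k-1}-v_k$,
$$
a_k\langle\bar g_k,v_k-x^*\rangle\le\frac{\|v_{k-1}-x^*\|^2-\|v_k-x^*\|^2}{2\lambda}.
$$
The first term of (8) is thus at most $D^2/(2\lambda)$. The second is nonpositive by Lemma 3.3, applied to each coordinate of $\mathbb R^d$.

For the third, Lemma 3.1(2) gives $a_k\le q$ and $\hat H(n)\le6/q$. Also,
$$
\sum_{k,l}|M_{kl}|\le2\sum_ka_k^2\le2qA_K .
$$
The third term is therefore at most $120\lambda G^2A_K$.

*Step 4: the output.* The $c_l$ are nonnegative and sum to $A_K$. By (5) and $Mw=Wv$, we have $A_Kx_K=\sum_lc_lw_l$. Jensen's inequality, (7) and (8) give
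$$
F(x_K)-F^*\le\frac{D^2}{2\lambda A_K}+131\lambda G^2 .
$$
By (3), $sH(s)$ is increasing. Step 5 of the algorithm then gives $s_{k+1}(s_{k+1}-1)\ge s_k^2$, so $s_{k+1}\ge s_k+\frac12$ and $s_K\ge K/2$. Lemma 3.1(2) yields $A_K\ge Kq/12$. The claim follows from $q\ge e^{-1/4}Q$ and $6e^{1/4}<8$. $\square$

**How to read the rate.** If $\max\{n,K\}=\min\{n,K\}^t$, then
$$
Q=\min\{n,K\}^{t/(t+1)} .
$$
The classical rate $K^{-1/2}$ becomes $K^{-3/4}$ for $n\ge K$ and $K^{-5/6}$ for $n\ge K^2$. The exponent tends to the optimal value $1$ as $\ln n/\ln K$ grows. In the opposite regime $K\ge n^t$, the bound is within $O(n^{1/(2t+2)})$ of the rate $GD/\sqrt{nK}$ of independent sampling.

### 3.4 Constraints and strong convexity

Let $\mathcal X$ be closed and convex, and let $\Pi$ be the projection onto it. The functions $f_i+G\operatorname{dist}(\cdot,\mathcal X)$ are convex and $2G$-Lipschitz, and
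$$
F(\Pi x)\le F(x)+G\operatorname{dist}(x,\mathcal X).
$$
We can therefore minimize over $\mathcal X$ by applying Algorithm 1 to these functions and projecting the output. The constant $65$ becomes $130$.

**Corollary 3.5 (Strongly convex rate).** *Let the $f_i$ be convex and $G$-Lipschitz on $\mathbb R^d$, and let $F$ be $\mu$-strongly convex on $\mathcal X$. Using at most $K\ge2$ cyclic passes and $2p+O(1)$ vectors, a restarted version of Algorithm 1 returns $\hat x\in\mathcal X$ with*
$$
F(\hat x)-\min_{\mathcal X}F\le\frac{C\,G^2}{\mu KQ},
$$
*where $C$ is an absolute constant.*

The proof is in Appendix B. In terms of the number of calls $k=nK$, this is the $O(G^2/(\mu k))$ rate of [1] multiplied by $n/Q$. The classical cyclic bound has a factor $n$ in this place, whereas $n/Q\to1$ as $K\to\infty$. The regularized hinge-loss problems of [1] are covered by taking $\mathcal X$ to be the ball of radius $1/\mu$ and continuing the regularizer outside it as a Huber function.

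## 4 Nearly optimal complexity with nested sweeps

### 4.1 The lower bound

The benchmark is the following combination of [7, Theorem 1] and [8]. Appendix D recalls the constructions, in order to confirm that they allow queries anywhere in $\mathbb R^d$.

**Proposition 4.1 (Known lower bound).** *Let a deterministic method make at most $nK$ calls, each returning the value and a subgradient of a component of its choice. For sufficiently large $d$, there is an instance of (1) on which its error is at least*
$$
\frac{GD}{16\sqrt{K\min\{n,K\}}}.
$$

For $\varepsilon<GD/16$, accuracy $\varepsilon$ thus requires $\Omega(nGD/\varepsilon+G^2D^2/\varepsilon^2)$ calls. Theorem 3.4 leaves its largest gap when $n$ and $K$ are comparable. We now reduce this gap to an arbitrarily small power by allowing repeated sweeps over blocks.

### 4.2 Merging smooth models

Let $\phi$ be convex and $G$-Lipschitz, with conjugate $\phi^*$. A *$(\lambda,\delta,b)$-model* of $\phi$ consists of:

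- a closed $\lambda$-strongly convex function $h$ with $\phi^*\le h\le\phi^*+b$;
- a procedure that, given $x$, returns $y$ such that
$$
h(y)-\langle x,y\rangle\le\min_u\{h(u)-\langle x,u\rangle\}+\delta .
$$

The function $h$ is never evaluated. Its conjugate $h^*$ is a $1/\lambda$-smooth approximation of $\phi$, and the procedure approximates $\nabla h^*(x)$.

For any $\lambda_0>0$, one subgradient call gives a $(\lambda_0,\lambda_0G^2/2,\lambda_0G^2/2)$-model, with $h=\phi^*+\frac{\lambda_0}2\|\cdot\|^2$. The next lemma merges $B$ models. It multiplies $\lambda$ by almost $B$, while $\delta$ grows only by a polylogarithmic factor.

**Lemma 4.2 (Gauss–Seidel merging).** *Let $B=2^{r-1}$ with $r\ge2$. Suppose that $\phi_1,\dots,\phi_B$ have $(\lambda,\delta,b)$-models. Then their average has a $(\lambda',\delta',b')$-model with*
$$
\lambda'=\frac{B\lambda}{8r},\qquad\delta'=9r^2\delta,\qquad b'=b+\lambda'G^2 .
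$$
*Its procedure calls the $B$ given procedures in cyclic order, each $1+\lceil4r^2\ln(1+\lambda'G^2/\delta)\rceil$ times. It uses $O(B)$ additional vectors and retains none of them after it returns.*

The procedure is as follows. Let $I$ range over the dyadic intervals of $\{1,\dots,B\}$, including the singletons, and set
$$
S=\frac{\lambda}{8r}\sum_I\mathbf 1_I\mathbf 1_I^\top. \tag{9}
$$
Given $x$, initialize $Y_i$ as the answer of the $i$-th procedure at $x$. One sweep replaces $Y$ by $Y'$, where, for $i=1,\dots,B$, the vector $Y_i'$ is the answer of the $i$-th procedure at
$$
X_i=x-(SY)_i-2\sum_{j<i}S_{ij}(Y_j'-Y_j). \tag{10}
$$
After the last sweep, return $\frac1B\sum_iY_i$.

As in Section 3, the method relies on having all scales present. They make the triangular part of $S$ bounded by $r$ in the geometry of $S$ itself. The proof is in Appendix C.

### 4.3 Complexity

**Theorem 4.3 (Calls and memory).** *Consider problem (1). Let $0<\varepsilon\le GD/2$, let $m=\min\{n,GD/\varepsilon\}$, and let $J$ be an integer with $1\le J\le\log_2m$. There is a deterministic method that stores $O(Jm^{1/J})$ vectors and returns an $\varepsilon$-optimal point after at most*
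$$
(C\ln m)^{7J}\left(\frac{nGD}{\varepsilon}+\frac{G^2D^2}{\varepsilon^2}\right)
$$
*subgradient calls. The constant $C$ is absolute. The sequence of component indices is fixed in advance.*

The method applies Lemma 4.2 recursively to depth $J$ and runs an accelerated iteration on the resulting models; see Appendix C.

**Corollary 4.4 (Polylogarithmic memory).** *In the setting of Theorem 4.3, fix $\eta\in(0,1]$. Accuracy $\varepsilon$ is attained with $O_\eta\big((\ln m)^{1+14/\eta}\big)$ vectors and*
$$
O_\eta\!\left(m^\eta\Big(\frac{nGD}{\varepsilon}+\frac{G^2D^2}{\varepsilon^2}\Big)\right)
$$
*calls.*

To see this, assume $C\ge4$ and take $J=\lfloor\eta\ln m/(7\ln(C\ln m))\rfloor$. If $J\ge1$, then $(C\ln m)^{7J}\le m^\eta$ and $m^{1/J}\le(C\ln m)^{14/\eta}$. Otherwise, $m$ is bounded in terms of $\eta$, and we take $J=1$.

Other choices of $J$ are also useful. A fixed $J$ gives a polylogarithmic overhead with $O(m^{1/J})$ vectors. The choice $J\approx\sqrt{\ln m}$ makes both the overhead and the number of vectors $m^{o(1)}$.

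## 5 Discussion and conclusion

On nonsmooth convex sums, improving on full subgradient steps requires neither random sampling nor a table of vectors indexed by the data. In a fixed cyclic order, a nearly logarithmic number of NAG-GS averaging steps gives the polynomial gain $Q$. With repeated sweeps over blocks, polylogarithmically many vectors come within an arbitrarily small power of the deterministic oracle complexity.

The results have several limitations. Algorithm 1 uses the horizon $K$ and the ratio $D/G$, and its proof requires the same order in every pass. It is also sensitive to oracle errors: with $\delta$-subgradients, Step 2 of the proof adds up to $q\delta$ to the bound. The constants are not optimized, and we make no claim about numerical performance.

Two questions remain open. We do not know whether $Q$ is the best gain for cyclic methods with polylogarithmic memory. At $n=K$, the upper and lower bounds are $K^{-3/4}$ and $K^{-1}$. We also do not know whether the memory and the overhead in Theorem 4.3 can both be polylogarithmic.

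## References

[1] V. Leplat, D. Merkulov, A. Katrutsa, D. Bershatsky, O. Tsymboi, I. Oseledets. NAG-GS: A semi-implicit stochastic optimizer with large-step stability. arXiv:2209.14937.

[2] H. Luo, L. Chen. From differential equation solvers to accelerated first-order methods for convex optimization. *Math. Program.*, 2022. arXiv:1909.03145.

[3] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.

[4] A. Nedić, D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.*, 2001.

[5] Z. Liu, Z. Zhou. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. *ICML*, 2025. arXiv:2505.23056.

[6] T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.

[7] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016. arXiv:1605.08003.

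[8] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[10] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[11] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[12] J. Willems, R. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control*, 1968.

[13] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[14] A. Oustaloup, F. Levron, B. Mathieu, F. Nanot. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 2000.

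[15] J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Math. Nachr.*, 1951. See also E. Hairer, G. Wanner, *Solving Ordinary Differential Equations II*, Section IV.11.

[16] D. Wang, W. Chen, S. Z. Khong, L. Qiu. On the phases of a complex matrix. *Linear Algebra Appl.*, 2020.

[17] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.

[18] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

## A Proofs for the sector analysis

### A.1 Proof of the filter estimates

The poles and zeros interlace:
$$
1=\beta_0<\zeta_0<\beta_1<\dots<\zeta_{p-1}<\beta_p:=R .
$$

*Part 1.* The residue of $\mathsf H$ at $-\beta_j$ is
$$
\mathsf H(\infty)\,(\zeta_j-\beta_j)\prod_{l\ne j}\frac{\zeta_l-\beta_j}{\beta_l-\beta_j}>0 .
$$
Together with $\mathsf H(1)=1$, this gives (3). The same calculation shows that all residues of $1/\mathsf H$ are negative, which gives the second expansion.

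*Part 2.* By (3), $\mathsf H$ is decreasing on $[0,\infty)$ and $1\le\mathsf H(0)\le2$. By (4), $\mathsf H(0)=q\,\mathsf H(\infty)$. Hence $1/q\le\mathsf H(\infty)\le2/q$. For $s\ge R/2$,
$$
\frac{\mathsf H(s)}{\mathsf H(\infty)}\le\prod_j\frac{s+\beta_{j+1}}{s+\beta_j}=\frac{s+R}{s+1}\le3 .
$$

*Part 3.* If $\operatorname{Re}s\ge0$, then $|1+s/\zeta_j|\ge|1+s/\beta_{j+1}|$. Thus
$$
|\mathsf H(s)|=\mathsf H(0)\prod_j\frac{|1+s/\zeta_j|}{|1+s/\beta_j|}\ge\frac{|1+s/R|}{|1+s|}\ge\frac1{|1+s|}.
$$

For the phase, put $\tau=(\ln R)/p$. The choice of $p$ gives $e^{\pi^2/\tau}\ge1+4\ell$. The Fourier transform of $\operatorname{sech}$ is $\xi\mapsto\pi\operatorname{sech}(\pi\xi/2)$. Poisson summation therefore gives, for every real $u$,
$$
\frac\tau\pi\sum_{j\in\mathbb Z}\operatorname{sech}(j\tau-u)\le1+2\sum_{k\ge1}\operatorname{sech}\frac{\pi^2k}{\tau}\le1+\frac4{e^{\pi^2/\tau}-1}\le1+\frac1\ell .
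$$
The derivative of $\arg(\mathrm ie^u+e^t)$ in $t$ is $-\frac12\operatorname{sech}(t-u)$. Consequently,
$$
-\arg\mathsf H(\mathrm ie^u)=\frac12\int_0^{\sigma\tau}\sum_{j=0}^{p-1}\operatorname{sech}(j\tau+t-u)\,dt\le\sigma\Big(1+\frac1\ell\Big)\frac\pi2 .
$$
In the first quadrant, $-\arg\mathsf H(s)$ is nonnegative, bounded and harmonic, and it vanishes on the real axis. It is thus at most $\sigma(1+1/\ell)\arg s$ on both boundary rays. The maximum principle for bounded harmonic functions extends this inequality to the quadrant. Complex conjugation gives the fourth quadrant. $\square$

### A.2 Proof of the multiplier and sweep lemma

*Signs and sums.* For $\zeta>0$, the matrix $(T+\zeta)^{-1}$ is lower triangular with nonnegative entries. By Lemma 3.1(1),
$$
H(T)^{-1}=\frac{I}{H(0)}+\sum_j\nu_jT(T+\zeta_j)^{-1},\qquad T(T+\zeta_j)^{-1}=I-\zeta_j(T+\zeta_j)^{-1}.
$$
The off-diagonal entries of $M$ are therefore nonpositive. Its diagonal entries are $a_k/H(s_k)=a_k^2$.

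Since $s_1=1$, we have $T\mathbf 1=\mathbf 1$. As $H(1)=1$, this gives $M\mathbf 1=W\mathbf 1$. Next, $(WTy)_k=A_ky_k-A_{k-1}y_{k-1}$, so $\mathbf 1^\top WT=A_Ke_K^\top$. Hence
$$
\mathbf 1^\top M=\frac{\mathbf 1^\top W}{H(0)}+A_K\sum_j\nu_je_K^\top(T+\zeta_j)^{-1}
$$
has nonnegative entries.

*A consequence of von Neumann's inequality.* Write $\operatorname{Re}Z=(Z+Z^*)/2$. The half-plane form of the inequality [15] states that, if $\operatorname{Re}Z\succeq cI$ and $\rho$ is a rational function bounded on $\operatorname{Re}s\ge c$, then
$$
\|\rho(Z)\|\le\sup_{\operatorname{Re}s\ge c}|\rho(s)| .
$$
Let $\psi$ be rational and bounded on this half-plane. Taking $\rho=(1-\psi)/(1+\psi)$ gives
$$
\operatorname{Re}\psi(s)\ge0\ \text{ for }\operatorname{Re}s\ge c\quad\Longrightarrow\quad\operatorname{Re}\psi(Z)\succeq0. \tag{11}
$$

*The sector of $M$.* For real $y$, the inequality $2y_ky_{k-1}\le y_k^2+y_{k-1}^2$ gives $y^\top WTy\ge\frac12\sum_ka_ky_k^2$. Thus $Z=W^{1/2}TW^{-1/2}$ satisfies $\operatorname{Re}Z\succeq0$. By Lemma 3.1(3), we may apply (11) with $c=0$ and $\psi=e^{\pm\mathrm i(\pi/2-\varphi)}/H$. It follows that $H(Z)^{-1}$ is $\varphi$-sectorial, and so is $M=W^{1/2}H(Z)^{-1}W^{1/2}$.

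*The sector of $N$.* Let $\operatorname{Re}s\ge1$ and $\theta=|\arg s|$. Put $\chi=\pi/2-\hat\varphi$ and $\kappa=2\hat\varphi/\pi\in(0,1)$. Lemma 3.1(3), the bound $|1+s|\le2|s|$ and concavity of the sine give
$$
\operatorname{Re}\big(e^{\pm\mathrm i\chi}\hat H(s)\big)\ge|\hat H(s)|\sin\!\big(\kappa(\tfrac\pi2-\theta)\big)\ge\frac{\kappa\cos\theta}{2|s|}\ge\frac{\sin\hat\varphi}{\pi}\operatorname{Re}\frac1s. \tag{12}
$$
Now let $u\in\mathbb R^n$ and $g=\hat Tu$. Then
$$
g^\top u\ge\sum_iu_i^2+\frac{n-1}2u_n^2,\qquad\sum_ig_i=\sum_iu_i+(n-1)u_n .
$$
The first relation shows that $\operatorname{Re}\hat T\succeq I$. Together with the Cauchy–Schwarz inequality, the two relations give $(\sum_ig_i)^2\le3n\,g^\top u$. Equivalently, $\operatorname{Re}\hat T^{-1}\succeq P/3$.

Apply (11) with $c=1$ to $\psi(s)=e^{\pm\mathrm i\chi}\hat H(s)-\sin\hat\varphi/(\pi s)$, using (12). Since $\cos\chi=\sin\hat\varphi$ and $3\pi<10$,
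$$
\operatorname{Re}\big(e^{\pm\mathrm i\chi}\hat H(\hat T)\big)\succeq\frac{\sin\hat\varphi}{3\pi}P\succeq\operatorname{Re}\Big(e^{\pm\mathrm i\chi}\frac P{10}\Big).
$$
Hence $N$ is $\hat\varphi$-sectorial. $\square$

## B Proof of the strongly convex rate

Set $\Theta(t)=t\,Q(n,t)$ for $t\ge1$, so that $\Theta(1)=1$. By (2), $0\le\partial\ln Q/\partial\ln t\le1$. Thus $\Theta$ is increasing and $\Theta(2t)\le4\Theta(t)$. Put $c=130$ and
$$
\Delta_j=\frac{8c^2G^2}{\mu\,\Theta(2^j)} .
$$
Strong convexity and Lipschitz continuity imply that every point of $\mathcal X$ has gap at most $2G^2/\mu\le\Delta_0$.

Stage $j\ge1$ starts from a point with gap at most $\Delta_{j-1}$. Its distance to the minimizer is at most
$$
D_j=\sqrt{2\Delta_{j-1}/\mu}\le\frac{8cG}{\mu\sqrt{\Theta(2^j)}} .
$$
Run the constrained method for $2^j$ passes with $D=D_j$. The new gap is at most $cGD_j/\sqrt{\Theta(2^j)}\le\Delta_j$.

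The last stage completed within $K$ passes has $2^j\ge K/4$. Hence $\Theta(2^j)\ge KQ/16$, which proves the claim. $\square$

## C Proofs for nested sweeps

### C.1 Proof of the merging lemma

Here $(\mathbb R^d)^B$ carries the unnormalized inner product. Write $Y_I=\sum_{i\in I}Y_i$. By (9),
$$
\|Y\|_S^2:=\langle SY,Y\rangle=\frac\lambda{8r}\sum_I\|Y_I\|^2 .
$$

*The new model.* Let $h_i$ be the model function of $\phi_i$. Its domain lies in the ball of radius $G$. Define
$$
h(y)=\frac1B\min\Big\{\sum_ih_i(Y_i)+\frac12\|Y\|_S^2\ :\ \frac1B\sum_iY_i=y\Big\}.
$$
This function is convex, and it is closed because the domains are bounded. The full interval contributes $\frac{\lambda'}2\|y\|^2$, so $h$ is $\lambda'$-strongly convex.

For $\phi=\frac1B\sum_i\phi_i$, the conjugate $\phi^*(y)$ is the minimum of $\frac1B\sum_i\phi_i^*(Y_i)$ under the same constraint. Since $\sum_I|I|^2\le2B^2$, we have $\|Y\|_S^2/(2B)\le\lambda'G^2$ on the domain. Therefore $\phi^*\le h\le\phi^*+b'$.

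Fix $x$ and set
$$
\rho(Y)=\sum_i\big(h_i(Y_i)-\langle x,Y_i\rangle\big),\qquad\Psi(Y)=\rho(Y)+\tfrac12\|Y\|_S^2 .
$$
Let $Y^*$ minimize $\Psi$, with value $\Psi^*$. It suffices to reach $\Psi(Y)-\Psi^*\le B\delta'$. The initial $Y$ minimizes $\rho$ up to $B\delta$, so its gap is at most $B(\delta+\lambda'G^2)$.

*The triangular part.* Write $S=\frac\lambda8I+L+L^\top$, where $L$ is strictly lower triangular. For $j<i$, let $I$ be the smallest dyadic interval containing both indices. Then $j$ lies in its left half $I^-$ and $i$ in its right half $I^+$. Moreover, $S_{ij}=\lambda n_I/(8r)$, where $n_I\le r$ counts the dyadic intervals containing $I$. Hence
$$
\langle LU,V\rangle=\frac\lambda{8r}\sum_{|I|\ge2}n_I\langle U_{I^-},V_{I^+}\rangle\le r\|U\|_S\|V\|_S. \tag{13}
$$

*One sweep.* If $y$ minimizes a $\lambda$-strongly convex function $\psi$ up to $\delta$, comparison with the midpoint of $y$ and $u$ gives
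$$
\psi(y)+\tfrac\lambda4\|u-y\|^2\le\psi(u)+2\delta\qquad\text{for all }u.
$$
Put $U=Y'-Y$, $V=Y^*-Y$ and $\tau=1/(4r^2)$. Apply this inequality to $\psi=h_i-\langle X_i,\cdot\rangle$, with $y=Y_i'$ and $u=Y_i+\tau V_i$. Summing over $i$ and using (10), we obtain
$$
\rho(Y')+\langle SY+2LU,\,U-\tau V\rangle+\tfrac\lambda4\|U-\tau V\|^2\le\rho(Y+\tau V)+2B\delta .
$$
We use three relations:
$$
\begin{aligned}
\|U-\tau V\|^2&\ge\tfrac12\|U\|^2-\tau^2\|V\|^2,\\
\rho(Y+\tau V)&\le(1-\tau)\rho(Y)+\tau\rho(Y^*)-\tfrac\lambda2\tau(1-\tau)\|V\|^2,\\
2\langle LU,U\rangle+\tfrac\lambda8\|U\|^2&=\|U\|_S^2 .
\end{aligned}
$$
Since $\tau^2/4\le\tau(1-\tau)/2$, the terms in $\|V\|^2$ can be dropped. This leaves
$$
\rho(Y')-\rho(Y)+\langle SY,U\rangle+\|U\|_S^2\le\tau\big[\rho(Y^*)-\rho(Y)+\langle SY,V\rangle+2\langle LU,V\rangle\big]+2B\delta .
$$
The left side equals $\Psi(Y')-\Psi(Y)+\frac12\|U\|_S^2$. The bracket equals
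$$
\Psi^*-\Psi(Y)-\tfrac12\|V\|_S^2+2\langle LU,V\rangle,
$$
which is at most $\Psi^*-\Psi(Y)+2r^2\|U\|_S^2$ by (13). As $2r^2\tau=\frac12$, we conclude that
$$
\Psi(Y')-\Psi^*\le(1-\tau)\big(\Psi(Y)-\Psi^*\big)+2B\delta .
$$
After $\lceil4r^2\ln(1+\lambda'G^2/\delta)\rceil$ sweeps, the gap is at most $B\delta+8r^2B\delta\le B\delta'$. Only $x$, $Y$, $Y'$ and the current query are stored. $\square$

### C.2 Proof of the complexity theorem

*Recursion.* Let $B=2^{\lfloor(\log_2m)/J\rfloor}$, $r=1+\log_2B$ and $\Lambda=(9r^2)^J$. Then $2^{-J}m\le B^J\le m$.

Add zero components until their number $n'$ is a multiple of $B^J$. We have $n'\le2n$, and the new average is $F'=(n/n')F$. Split the components into groups of size $B^J$. Starting from the one-call models with parameter $\lambda_0$, apply Lemma 4.2 to depth $J$ in each group. Every group average obtains a $(\lambda,\delta,b)$-model with
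$$
\lambda=\frac{\lambda_0B^J}{(8r)^J}\ge\fr{\lambda_0B^J}{\Lambda},\qquad\delta=\tfrac12\Lambda\lambda_0G^2,\qquad b\le\lambda_0B^JG^2 .
$$
At every level, the ratio $\lambda'G^2/\delta$ of Lemma 4.2 is at most $m$. Evaluating all the group procedures therefore costs at most
$$
n\big(2+4r^2\ln(1+m)\big)^J \tag{14}
$$
calls. The groups are processed one after another, and only one procedure per level is active. The memory is $O(JB)=O(Jm^{1/J})$.

*The inexact gradient.* Let $\tilde F$ be the average of the conjugates of the group model functions. It is $1/\lambda$-smooth, and $F'-b\le\tilde F\le F'$. Let $g$ be the average of the answers at a point $z$. Fenchel's inequality and strong convexity of the models give
$$
\tilde F(u)\ge\tilde F(z)+\langle g,u-z\rangle-\delta\quad\text{for all }u,\qquad\|g-\nabla\tilde F(z)\|^2\le\frac{2\delta}\lambda. \tag{15}
$$
Smoothness, the second inequality in (15) and Young's inequality give
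$$
\tilde F\big(z-\tfrac\lambda2g\big)\le\tilde F(z)-\tfrac\lambda4\|g\|^2+\delta. \tag{16}
$$

*The outer iteration.* Let $s_0=0$, define $s_k\ge1$ by $s_k(s_k-1)=s_{k-1}^2$, and set $v_0=x_0$. With $g_k$ the average answer at $z_k$, iterate
$$
z_k=\frac{(s_k-1)x_{k-1}+v_{k-1}}{s_k},\qquad v_k=v_{k-1}-\tfrac\lambda2s_kg_k,\qquad x_k=z_k-\tfrac\lambda2g_k .
$$
Apply the first inequality of (15) at $u=x_{k-1}$ and $u=x^*$, with weights $s_{k-1}^2$ and $s_k$:
$$
s_k^2\tilde F(z_k)\le s_{k-1}^2\tilde F(x_{k-1})+s_k\tilde F(x^*)+s_k\langle g_k,v_{k-1}-x^*\rangle+s_k^2\delta .
$$
Together with (16), this shows that
$$
\mathcal E_k=s_k^2\big(\tilde F(x_k)-\tilde F(x^*)\big)+\frac{\|v_k-x^*\|^2}\lambda
$$
satisfies $\mathcal E_k\le\mathcal E_{k-1}+2s_k^2\delta$. Since $s_K\ge K/2$, for $K\ge B^J$ we get
$$
F(x_K)-F^*\le2\Big(\frac{4D^2}{\lambda K^2}+2K\delta+b\Big)\le\Lambda\Big(\frac{8D^2}{\lambda_0B^JK^2}+4\lambda_0G^2K\Big).
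$$
With $\lambda_0=D/(GB^{J/2}K^{3/2})$, the right side is $12\Lambda GD/\sqrt{B^JK}$. It is at most $\varepsilon$ for
$$
K=\left\lceil\frac{144\Lambda^2G^2D^2}{B^J\varepsilon^2}\right\rceil,
$$
and this $K$ is at least $B^J$ because $B^J\le GD/\varepsilon$.

Finally, multiply $K$ by (14). The theorem follows from $r=O(\ln m)$, $B^J\ge2^{-J}m$ and
$$
\frac{nG^2D^2}{m\varepsilon^2}\le\frac{nGD}\varepsilon+\frac{G^2D^2}{\varepsilon^2}.\qquad\square
$$

## D The lower-bound constructions

Take $x_0=0$. The first construction adapts [7], and the second is the classical one of [8].

*The bound $GD/(16K)$.* Add dummy calls so that the run consists of $t=3K$ rounds of $\lfloor n/2\rfloor$ calls. Fix a unit vector $e_0$. At the end of round $j$, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all queries so far. Choose $e_t$ orthogonal to the output as well. Put $c=D/\sqrt{t+1}$ and
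$$
r_0(x)=c-\langle e_0,x\rangle,\qquad r_j(x)=\langle e_{j-1}-e_j,x\rangle,\qquad f_i=\frac G2\Big(\sum_{j\in O_i}r_j^2\Big)^{1/2}.
$$
Here $O_i$ consists of $0$ and the rounds in which $i$ is not queried. Each $f_i$ is $G$-Lipschitz. The oracle returns the gradient, or zero where $f_i=0$.

At a query to $i$ in round $j$, we have $j\notin O_i$ and $r_l=0$ for $l>j$. The answer therefore depends only on data already chosen.

The function $F$ vanishes at $c\sum_je_j$, which has norm $D$. At the output, $\sum_jr_j=c$. Every index $j$ belongs to at least half of the sets $O_i$, so the value at the output is at least
$$
\frac{Gc}{4\sqrt{t+1}}\ge\frac{GD}{16K}.
$$

*The bound $GD/(16\sqrt{nK})$.* Now put $t=nK$ and $c=D/\sqrt{t+1}$, and count the output as query $t+1$. Choose orthonormal vectors $e_1,\dots,e_{t+1}$, with $e_j$ orthogonal to the first $j$ queries. Let all components equal
$$
G\max\Big\{-c,\ \max_{1\le j\le t+1}\Big(\langle e_j,x\rangle-\frac{(j-1)c}{2t}\Big)\Big\}.
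$$
At query $j$, the pieces with larger index are strictly inactive, so the answers are consistent. The minimum is $-Gc$, attained at $-c\sum_je_j$. The value at the output is at least $-Gc/2$. The error is thus at least $GD/(2\sqrt{nK+1})\ge GD/(16\sqrt{nK})$. $\square$
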